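# Minimax Risk for the Missing Mass of Rank-r Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study estimation of the missing mass from $n$ samples of a stationary, irreducible, finite Markov chain whose transition matrix has rank at most $r$ (with $r\ge2$) and spectral gap at least $\beta\in(0,1]$. We show that the minimax mean-squared error is $\min\{1,r/(n\beta)\}$ up to universal constants, and that the Good-Turing (GT) estimator attains it. The bounds also match for every prescribed list of non-unit eigenvalues in $[0,1)$. In particular, rank-$r$ chains with the eigenvalues of an iid source force an error of order $\min\{1,r/n\}$ on every estimator. If the spectral gap is replaced by a total variation contraction $\theta\in[1/2,1)$, the worst-case error of GT is of order $\min\{1,1/N+r^2/N^2\}$, where $N=n(1-\theta)$.

## I. INTRODUCTION

### A. Preliminaries

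Let $X^n=(X_1,\ldots,X_n)$ be a stationary Markov chain on a finite alphabet $\mathcal X$, with transition probability matrix (t.p.m.) $P$ and stationary distribution $\pi$. All chains in this article are irreducible. They may be periodic or non-reversible, and the alphabet may be arbitrarily large.

Write $F_x$ for the number of times the letter $x$ appears in $X^n$. The missing mass and its Good-Turing estimator [1] are
$$M_0\triangleq\sum_x\pi_xI(F_x=0),\qquad G_0\triangleq\frac1n\sum_xI(F_x=1).$$
The risk of an estimator $\hat M=\hat M(X^n)$ is $R_n(\hat M,P)\triangleq E[(\hat M-M_0)^2]$. For a class $\mathcal P$ of t.p.m.s, let
$$R_n^{\rm GT}(\mathcal P)\triangleq\sup_{P\in\mathcal P}R_n(G_0,P),\qquad R_n^*(\mathcal P)\triangleq\inf_{\hat M}\sup_{P\in\mathcal P}R_n(\hat M,P).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write $\Pr_y$ and $E_y$ for the chain started at $X_0=y$.

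## II. PRIOR WORK AND PROBLEM SETTING

Rank-1 chains are iid. For them, the bias of GT is $O(1/n)$ [2], and GT attains the minimax rate $1/n$ [3].

Chandra, Thangaraj and Rajaraman [4] bounded the bias of GT for rank-2 chains. Besides the spectral gap $\beta$, their explicit bounds need either a weighted norm of $P$ or the maximum total variation (TV) gap
$$\theta(P)\triangleq\max_{x,x'}d_{TV}\big(P(\cdot|x),P(\cdot|x')\big),\qquad\bar\theta\triangleq1-\theta .$$
They examined the mean-squared error by simulation, and gave examples of high rank on which GT fails. In later work [5], they bounded the minimax risk for diagonalizable rank-2 chains between the orders $1/(n\beta)$ and $1/(n\beta^5)$.

A second line of work assumes a known bound $t_{\rm mix}$ on the mixing time and modifies the estimator. Pananjady, Muthukumar and Thangaraj [6] obtained risk $t_{\rm mix}/n$ up to a logarithm, which Skorski [7] removed. The corresponding lower bound [8] uses sticky chains, for which $t_{\rm mix}\asymp1/\beta$. None of these lower bounds exceeds the order $1/(n\beta)$. They leave open whether the rank is an obstacle for all estimators or only for GT.

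To state the problem, fix $r\ge2$ and let $P$ have rank at most $r$. List its nonzero eigenvalues with algebraic multiplicity, and pad the list with zeros to length $r$. We call the result $(1,\lambda_2,\ldots,\lambda_r)$ the *spectrum* of $P$. Define
$$\beta(P)\triangleq\min_{2\le j\le r}|1-\lambda_j|,\qquad\tau(P)\triangleq\sum_{j=2}^r\frac1{|1-\lambda_j|}.$$
For $r=2$, $\beta(P)$ is the spectral gap of [4]. We call $\tau$ the *total relaxation time*. Since $|\lambda_j|\le\theta(P)\le1$,
$$\frac12\le\tau(P)\le\frac{r-1}{\beta(P)},\qquad\beta(P)\ge\bar\theta(P).\tag{1}$$

## III. RESULTS

The main result is a lower bound for all estimators. It holds even if the alphabet and the spectrum are known.

**Theorem 1.** *Let $n\ge1$, $r\ge2$ and $\lambda_2,\ldots,\lambda_r\in[0,1)$, and put $\tau=\sum_{j=2}^r1/(1-\lambda_j)$. There are two aperiodic t.p.m.s $P_+,P_-$ on a common alphabet of at most $2n+r+1$ letters, both of rank exactly $r$ and spectrum $(1,\lambda_2,\ldots,\lambda_r)$, such that every estimator satisfies*
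$$\max_\pm R_n(\hat M,P_\pm)\ge\frac1{1200}\min\Big\{1,\frac{1+\tau}n\Big\}.$$
*Both t.p.m.s have $\theta(P_\pm)\le\tau/(1+\tau)$.*

The construction places the eigenvalues in series, so that their relaxation times add. The next theorem shows that no chain with the same spectrum is harder by more than a constant factor.

**Theorem 2.** *Let $P$ have rank at most $r$, with arbitrary real or complex eigenvalues. Let $\tau=\tau(P)$ and $\theta=\theta(P)$. Then, with $1/0=\infty$,*
$$R_n(G_0,P)\lesssim\frac{\min\{\tau,1/\bar\theta\}}n+\frac{\tau^2}{n^2}.\tag{2}$$
*In particular, $R_n(G_0,P)\lesssim\min\{1,\tau/n\}$.*

Rank here is the ordinary linear rank. We do not assume that $P$ factors through $r$ hidden states.

**Corollary 3.** *Let $n\ge1$ and $r\ge2$.*

1) *Fix $\lambda_2,\ldots,\lambda_r\in[0,1)$, and let $\mathcal P$ consist of the t.p.m.s of rank at most $r$ with spectrum $(1,\lambda_2,\ldots,\lambda_r)$. Then*
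$$R_n^*(\mathcal P)\asymp R_n^{\rm GT}(\mathcal P)\asymp\min\Big\{1,\frac1n\sum_{j=2}^r\frac1{1-\lambda_j}\Big\}.$$

2) *Fix $\beta\in(0,1]$, and let $\mathcal P$ consist of the t.p.m.s of rank at most $r$ with $\beta(P)\ge\beta$. Then*
$$R_n^*(\mathcal P)\asymp R_n^{\rm GT}(\mathcal P)\asymp\min\Big\{1,\frac r{n\beta}\Big\}.$$

Thus uniformly consistent estimation over the second class is possible if and only if $r=o(n\beta)$. GT achieves the optimal rate without knowing $r$ or $\beta$.

The maximum TV gap leads to a different answer.

**Theorem 4.** *Let $n,r\ge2$ and $\theta\in[1/2,1)$, and let $\mathcal P$ consist of the t.p.m.s of rank at most $r$ with $\theta(P)\le\theta$. Then*
$$R_n^{\rm GT}(\mathcal P)\asymp\min\Big\{1,\frac1{n\bar\theta}+\Big(\frac r{n\bar\theta}\Big)^2\Big\},\qquad R_n^*(\mathcal P)\asymp\min\Big\{1,\frac1{n\bar\theta}\Big\}.$$

The upper bound on $R_n^*$ in Theorem 4 is due to Skorski [7], and is included for comparison. As $n\bar\theta\to\infty$, GT is rate-optimal over this class if and only if $r=O(\sqrt{n\bar\theta})$.

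We now look at some special cases.

**Rank-2 chains:** The minimax risk is $\min\{1,1/(n\beta)\}$ up to constants. This closes the gap in [5] and removes the assumption of diagonalizability. The three non-iid examples in [4, Table I] have $n$ states, $K_1$ connecting states and $\beta\asymp K_1/n$. Theorem 2 gives them risk $O(1/K_1)$. This covers the simulated case $K_1=n^{1/4}$, which is outside the range of the corollaries in [4].

**Chains with the eigenvalues of an iid source:** Take $\lambda_2=\cdots=\lambda_r=0$. The matrices $P_\pm$ then have the characteristic polynomial of an iid source, yet the minimax risk is of order $\min\{1,r/n\}$. For $r=n$, two such chains on at most $3n+1$ letters force a risk of at least $1/1200$.

**Stronger spectral assumptions:** The chains that prove Part 2 of Corollary 3 have $|\lambda_j|\le1-\beta$, so the rate is the same for the absolute spectral gap. For $\beta<1$, we may also take the $\lambda_j$ positive, distinct and just below $1-\beta$. Then $P_\pm$ are diagonalizable, so diagonalizability does not improve the rate either.

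In summary, under a spectral gap the factor $r$ is unavoidable for every estimator. Under a TV gap, the dependence on $r$ is a defect of GT that other estimators avoid. For an individual spectrum with negative or complex entries, we prove only the upper bound.

## IV. PROOFS OF RESULTS

### A. Theorem 1

We use a variant of the classical winning streak chain [9], [10], with holding probabilities and rare resets, followed by Le Cam's two-point argument. It is known that non-reversible chains can have bottlenecks which their eigenvalues do not reveal; see Mehta and Schulman [11].

*1) The levels.* Set $h_1=0$ and $h_i=\lambda_i$ for $2\le i\le r$. Let
$$\epsilon=\frac1{1+\tau},\qquad a_i=\frac\epsilon{1-h_i}.$$
Then $\sum_{i=1}^ra_i=1$ and $0<a_i<1$, so $1-h_i-\epsilon>0$.

For $p\in(0,1)$, define a t.p.m. $Q_p$ on the levels $1,\ldots,r+1$ as follows.

- At a level $i\le r$, the chain holds with probability $h_i$, advances to $i+1$ with probability $1-h_i-\epsilon$, and resets with probability $\epsilon$.
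- At level $r+1$, it holds with probability $1-\epsilon$ and resets with probability $\epsilon$.
- A reset leads to level $1$ with probability $p$, and to level $r+1$ otherwise.

This chain is irreducible and aperiodic. If $f(r+1)=0$, the reset terms cancel in
$$(Q_pf)(i)-(Q_pf)(r+1)=h_if(i)+(1-h_i-\epsilon)f(i+1),\qquad i\le r.$$
So $Q_p$ acts on functions modulo constants as an $r\times r$ bidiagonal matrix with diagonal $(0,\lambda_2,\ldots,\lambda_r)$ and nonzero superdiagonal. That matrix has rank $r-1$. Since $Q_p$ fixes the constants, it has rank $r$ and the required spectrum for every $p$.

The stationary distribution $\rho$ satisfies $\rho_1(1-h_1)=\epsilon p$ and $\rho_{i+1}(1-h_{i+1})=\rho_i(1-h_i)(1-a_i)$ for $i<r$. Hence $\rho_i=pw_i$ for $i\le r$, where
$$w_i=a_i\prod_{j<i}(1-a_j),\qquad w\triangleq\sum_{i=1}^rw_i=1-\prod_{j=1}^r(1-a_j)\ge1-e^{-1}.$$
Also $\rho_{r+1}=1-pw\ge1-p$.

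*2) The letters.* Split level $i\le r$ into $J_i=\lceil2nw_i/w\rceil$ letters, and keep level $r+1$ as a single letter $\star$. This gives at most $2n+r+1$ letters.

Let $P_p$ choose the next level according to $Q_p$, and then a uniform letter in that level. Thus $P_p=UQ_pV$, where $U$ maps a letter to its level, $V$ picks a uniform letter, and $VU=I$. It follows that $P_p$ has the rank and the nonzero eigenvalues of $Q_p$. Its rows have the form
$$P_p(\cdot|y)=(1-\epsilon)\mu_y+\epsilon\nu_p,\tag{3}$$
where the distribution $\mu_y$ does not depend on $p$, and $\nu_p$ is the reset distribution. In particular, $\theta(P_p)\le1-\epsilon=\tau/(1+\tau)$.

Each letter in level $i\le r$ has stationary mass $pw_i/J_i\le pw/(2n)$. On the event $X_1=\star$, we therefore have
$$M_0=p\,m(X^n),\qquad m(X^n)\ge w/2,\tag{4}$$
for a function $m$ that does not depend on $p$.

*3) The two chains.* Put
$$\delta=\tfrac14\min\{1,(n\epsilon)^{-1/2}\},\qquad p_\pm=\tfrac12\pm\delta,\qquad P_\pm=P_{p_\pm}.$$
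By (3) and the inequality $\sqrt{(a+b)(a+c)}\ge a+\sqrt{bc}$, every $y$ satisfies
$$\sum_x\sqrt{P_+(x|y)P_-(x|y)}\ge1-\epsilon+\epsilon\sqrt{1-4\delta^2}\ge1-4\epsilon\delta^2.$$
Let $q_\pm$ be the laws of $X^n$ given $X_1=\star$. They have a common support, over which we sum below. Summing out one letter at a time gives
$$\sum\sqrt{q_+q_-}\ge(1-4\epsilon\delta^2)^{n-1}\ge\tfrac34 .$$
By Cauchy-Schwarz, $\sum q_+q_-/(q_++q_-)\ge9/32$.

Both chains have $\Pr(X_1=\star)\ge1/4$. Minimizing over the value of $\hat M$ at each sequence and using (4),
$$\begin{aligned}R_n(\hat M,P_+)+R_n(\hat M,P_-)&\ge\frac14\sum\Big[q_+(\hat M-p_+m)^2+q_-(\hat M-p_-m)^2\Big]\\&\ge\frac14\sum\frac{q_+q_-}{q_++q_-}(2\delta m)^2\ \ge\ \frac9{128}\,\delta^2w^2 .\end{aligned}$$
The larger risk is at least half of this. Since $9(1-e^{-1})^2/4096>1/1200$, the theorem follows. ∎

### B. Theorem 2

Let $\Pi$ be the matrix with every row equal to $\pi$. The deviation matrix $Z\triangleq(I-P+\Pi)^{-1}-\Pi$ exists for every irreducible chain and satisfies
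$$Z(I-P)=(I-P)Z=I-\Pi,\qquad Z\Pi=\Pi Z=0.\tag{5}$$
Define
$$\|Z\|\triangleq\max_y\sum_x|Z_{yx}|,\qquad T\triangleq\max\{1,\|Z\|\},\qquad H\triangleq\max_{x,y}\frac{-Z_{yx}}{\pi_x}.$$

The reversed chain $P^*_{yx}=\pi_xP_{xy}/\pi_y$ has the same rank and spectrum as $P$. Its deviation matrix is $Z^*_{yx}=\pi_xZ_{xy}/\pi_y$, so it has the same value of $H$. The rows of $Z$ and $Z^*$ sum to zero, which gives $\|Z\|,\|Z^*\|\le2H$.

The first lemma is the main use of the rank.

**Lemma 5.** $\|Z\|\le400\tau$ *and* $H\le6400\tau$.

*Proof.* See Section V.

If $\theta<1$, each row of $P^k-\Pi$ has $\ell_1$ norm at most $2\theta^k$, and $Z=\sum_{k\ge0}(P^k-\Pi)$. Together with Lemma 5, this gives
$$T\le\min\{400\tau,\,2/\bar\theta\}.\tag{6}$$

Next, let $D\triangleq P(Z+H\Pi)=ZP+H\Pi$ and $e_x\triangleq D_{xx}$. The matrix $D$ is nonnegative and its rows sum to $H$. The same holds for its analogue $D^*$ for the reversed chain, and $D^*_{xx}=e_x$. Taking the trace,
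$$\sum_xe_x=\sum_{j=2}^r\frac{\lambda_j}{1-\lambda_j}+H\le\tau+H\lesssim\tau.\tag{7}$$
The number $e_x$ controls how much longer it takes to find $x$ than under iid sampling. Let $\sigma_x=\min\{k\ge0:X_k=x\}$.

**Lemma 6.** *For both $P$ and $P^*$, all $x,y\in\mathcal X$ and all $m\ge1$,*
$$\pi_x\Pr\nolimits_y(\sigma_x\ge m)\le\frac{1+e_x}m,\qquad\pi_x\sqrt{\Pr\nolimits_y(\sigma_x\ge m)}\le\frac{\sqrt2\,(1+e_x)}m .$$

**Lemma 7.** *Let $\Phi$ be a symmetric function from $\mathcal X^m$ to a Hilbert space. Suppose that changing one argument changes $\Phi$ by at most $c$ in norm. Let $\bar\Phi$ be its mean under the stationary chain. Then, for every $y$,*
$$E_y\|\Phi(X_1,\ldots,X_m)-\bar\Phi\|^2\le33\,c^2\,Tm .$$

**Lemma 8.** $|E[G_0-M_0]|\le\big(4\sum_xe_x+12H+2\big)/n$.

*Proof of Lemmas 6–8.* See Section V.

The case $n=1$ of the theorem is trivial, so let $n\ge2$. By Lemma 8 and (7), the squared bias is $O(\tau^2/n^2)$. Lemma 7 with $c=2/n$, averaged over $y\sim\pi$, gives $\operatorname{Var}(G_0)\le132\,T/n$. It remains to bound $\operatorname{Var}(M_0)$.

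Put $a=\lceil n/2\rceil$ and $b=n-a\ge n/3$. Define
$$\xi_x=I(x\notin\{X_1,\ldots,X_a\}),\qquad\eta_x=I(x\notin\{X_{a+1},\ldots,X_n\}),\qquad p_x=E[\eta_x].$$
Then $M_0=V_1+V_2+V_3$, where
$$V_1=\sum_{x:e_x>1}\pi_x\xi_x\eta_x,\qquad V_2=\sum_{x:e_x\le1}\pi_x\xi_x(\eta_x-p_x),\qquad V_3=\sum_{x:e_x\le1}\pi_xp_x\xi_x .$$

For $V_1$, Minkowski's inequality, Lemma 6 and (7) give
$$\sqrt{E[V_1^2]}\le\sum_{x:e_x>1}\frac{\sqrt2(1+e_x)}n\le\frac{2\sqrt2}n\sum_xe_x\lesssim\frac\tau n .$$

For $V_2$, condition on $X_a=y$. The two halves of the sample become independent, and $(X_a,\ldots,X_1)$ is the reversed chain started at $y$. Regard $W_x=\pi_x\xi_x$ as a vector in the $L^2$ space of the first half. Lemma 6 gives $\|W_x\|\le2\sqrt2/a$ when $e_x\le1$.

The vector $\Phi=\sum_{x:e_x\le1}W_x\eta_x$ is a symmetric function of the second half. Changing one letter changes at most two of the $\eta_x$, so Lemma 7 applies with $c=4\sqrt2/a$. By conditional independence,
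$$E[V_2^2\mid X_a=y]=E_y\|\Phi-\bar\Phi\|^2\lesssim Tb/a^2\lesssim T/n .$$

For $V_3$, Lemma 6 gives $0\le\pi_xp_x\le2/b$ when $e_x\le1$. Lemma 7 with $c=2/b$ then gives $\operatorname{Var}(V_3)\lesssim Ta/b^2\lesssim T/n$.

Altogether, $R_n(G_0,P)\lesssim T/n+\tau^2/n^2$, and (6) yields (2). The last assertion of the theorem follows from (2) when $\tau\le n$, and from $|G_0-M_0|\le1$ otherwise. ∎

### C. Corollary 3 and Theorem 4

*1) Proof of Corollary 3.* Part 1 combines Theorems 1 and 2. In Part 2, the upper bound follows from Theorem 2 and (1). The lower bound is Theorem 1 with $\lambda_2=\cdots=\lambda_r=1-\beta$. ∎

*2) Proof of Theorem 4.* The upper bound for GT follows from (1), (2) and $|G_0-M_0|\le1$.

For the upper bound on $R_n^*$, we use [7, Corollary 3]. It states that, for each integer $t\ge1$, there is an estimator with risk $O(\min\{1,t/n\})$ on every stationary chain satisfying $\max_yd_{TV}(P^t(\cdot|y),\pi)\le1/4$. Here $t=\lceil(\ln4)/\bar\theta\rceil$ is admissible.

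Theorem 1 with rank 2 and $\lambda_2=1-\bar\theta/\theta\in[0,1)$ has $1+\tau=1/\bar\theta$. Its two chains lie in $\mathcal P$, so
$$R_n^{\rm GT}(\mathcal P)\ge R_n^*(\mathcal P)\gtrsim\min\{1,1/(n\bar\theta)\}.\tag{8}$$

For the remaining term, we use a sticky chain, as in [4], [6]. Let $P=\theta I+\bar\theta\Pi$ on $r$ letters, so that $P\in\mathcal P$. Give each of the first $r-1$ letters the mass
$$q=\tfrac12\min\{1/(n\bar\theta),\,1/(r-1)\}.$$
For every letter $x$ and position $i$,
$$\Pr(F_x=0)=(1-\pi_x)(1-\bar\theta\pi_x)^{n-1},$$
$$\Pr(X_i=x,F_x=1)\le\pi_x\bar\theta(1-\pi_x)(1-\bar\theta\pi_x)^{n-2}=\frac{\bar\theta}{1-\bar\theta\pi_x}\,\pi_x\Pr(F_x=0).$$
The inequality is an equality for $i\in\{1,n\}$. Interior positions carry the further factor $\bar\theta(1-\pi_x)/(1-\bar\theta\pi_x)\le1$.

Since $\bar\theta\le1/2$, the ratio $\bar\theta/(1-\bar\theta\pi_x)$ is at most $1$ for every letter, and at most $2/3$ when $\pi_x=q$. Therefore
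$$E[M_0-G_0]\ge\frac{r-1}3\,q(1-q)(1-\bar\theta q)^{n-1}\ge\frac1{24}\min\Big\{1,\frac{r-1}{n\bar\theta}\Big\}.$$
The risk is at least the square of this quantity. Combining with (8) completes the proof. ∎

## V. PROOFS OF LEMMAS

### A. Lemma 5

Seneta [12] bounded the ergodicity coefficient of $Z$ by Kemeny's constant, the sum of $1/(1-\lambda)$ over all $|\mathcal X|-1$ non-unit eigenvalues. That bound grows with the alphabet, because each zero eigenvalue contributes $1$. The next lemma lets us discard the kernel of $P$. It says that a low-rank chain can remain in a set for a long time only if that set carries many closed walks.

**Lemma 9.** *Let $N$ be a nonnegative square matrix of rank at most $r$, with row sums at most $1$. For every index $y$ and every $z\in(0,1)$,*
$$(1-z^2)\Big(\sum_{k\ge0}z^k(N^k\mathbf 1)(y)\Big)^2\le r+1+2\sum_{k\ge1}z^k\operatorname{tr}N^k .$$

*Proof.* See the Appendix.

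*1) Bound on $\|Z\|$.* Let $|f|\le1$, $h=Zf$ and $\Delta=\max h-\min h$. By (5), $|h-Ph|\le2$ and $\pi h=0$. In particular $|h|\le\Delta$, so it suffices to show $\Delta\le400\tau$.

Put $L=10\tau\ge5$ and $z=1-1/L\ge4/5$, and suppose that $\Delta>40L$. Let
$$A=\{x:h(x)\ge(\max h+\min h)/2\}.$$
Let $P_A$ be $P$ with the rows and columns outside $A$ set to zero, and define $P_{A^c}$ likewise. Both have rank at most $r$.

Start the chain at a maximizer $y$ of $h$, and let $\sigma$ be its exit time from $A$. The function $\varphi=\max h-h$ is nonnegative, vanishes at $y$, is at least $\Delta/2$ outside $A$, and satisfies $P\varphi\le\varphi+2$. Optional stopping gives $E_y[\varphi(X_{\sigma\wedge k})]\le2k$. Hence
$$(P_A^k\mathbf 1)(y)=\Pr\nolimits_y(\sigma>k)\ge1-4k/\Delta,$$
and so
$$\sum_{k\ge0}z^k(P_A^k\mathbf 1)(y)\ge L-4L^2/\Delta\ge0.9L.$$
The same bound holds for $A^c$, starting at a minimizer of $h$ and using $\varphi=h-\min h$.

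Apply Lemma 9 to $P_A$ and $P_{A^c}$, and add the two inequalities. Since $(1-z^2)L^2=2L-1$ and $\operatorname{tr}P_A^k+\operatorname{tr}P_{A^c}^k\le\operatorname{tr}P^k$, we get
$$1.62\,(2L-1)\le2(r+1)+2\sum_{k\ge1}z^k\operatorname{tr}P^k=2L+2+2\sum_{j=2}^r\frac1{1-z\lambda_j}.$$
For $|\lambda|\le1$,
$$|1-z\lambda|^2-z|1-\lambda|^2=(1-z)(1-z|\lambda|^2)\ge0 .$$
So the last sum is at most $\tau/\sqrt z\le1.12\tau$. Substituting $L=10\tau$ gives $12.4\tau\le3.62+2.24\tau$, which contradicts $\tau\ge1/2$.

Thus $\|Z\|\le400\tau$. The same argument applied to $P^*$ gives $\|Z^*\|\le400\tau$.

*2) Bound on $H$.* We adapt the standard comparison of separation and TV distance [10], using both time directions. Related comparisons appear in [9].

Let $m=\lceil1600\tau\rceil$ and $S=\frac1m\sum_{k=0}^{m-1}P^k$, and define $S^*$ from $P^*$. By (5), $S-\Pi=Z(I-P^m)/m$. So every row of $S$, and likewise of $S^*$, is within TV distance $1/4$ of $\pi$. By Cauchy-Schwarz,
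$$\frac{(S^2)_{yx}}{\pi_x}=\sum_v\frac{S_{yv}S^*_{xv}}{\pi_v}\ge\Big(\sum_v\min\{S_{yv},S^*_{xv}\}\Big)^2\ge\frac14 .$$
Hence $S^2-\Pi/4$ is nonnegative with row sums $3/4$. Entrywise,
$$S^2Z=(S^2-\Pi/4)Z\ge-\tfrac34H\Pi .$$
Also $S^2=\sum_kc_kP^k$ for a probability vector $(c_k)$ with mean $m-1$. By (5),
$$(I-S^2)Z=\sum_kc_k\sum_{i=0}^{k-1}(P^i-\Pi)\ge-(m-1)\Pi .$$
Adding the last two displays gives $H\le\frac34H+m-1$, and so $H\le6400\tau$. ∎

### B. Lemma 6

The function $u(y)=(Z_{xx}-Z_{yx})/\pi_x$ vanishes at $x$. By (5), it satisfies $u-Pu=1$ elsewhere. These equations characterize the mean hitting time, so
$$\pi_xE_y[\sigma_x]=Z_{xx}-Z_{yx}\le Z_{xx}+H\pi_x=1-\pi_x+e_x .$$
The last equality uses $ZP=Z-I+\Pi$. Thus $E_y[\sigma_x]\le t\triangleq(1+e_x)/\pi_x$ for all $y$. By the Markov property,
$$E_y[\sigma_x^2]\le2\sum_{k\ge0}E_y[(\sigma_x-k)I(\sigma_x>k)]\le2t\sum_{k\ge0}\Pr\nolimits_y(\sigma_x>k)\le2t^2 .$$
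Markov's inequality gives both claims. The proof for $P^*$ is identical. ∎

### C. Lemma 7

First let $\Psi$ be any symmetric function of $k$ letters with differences bounded by $c$, and put $h(y)=E_y[\Psi(X_1,\ldots,X_k)]$. Then $(Ph)(y)=E_y[\Psi(X_2,\ldots,X_{k+1})]$. After reordering, the two argument lists differ in at most one entry, so $\|h(y)-(Ph)(y)\|\le c$. Since $h-\pi h=Z(h-Ph)$,
$$\|h(y)-\pi h\|\le cT.\tag{9}$$

Let $Y^m$ be an independent stationary copy of the chain. For $0\le t\le m$, define
$$N_t=E_y[\Phi(X^m)\mid X^t],\qquad\bar N_t=E[\Phi(X_1,\ldots,X_t,Y_{t+1},\ldots,Y_m)\mid X^t].$$
Fixing the first $t$ arguments and applying (9) gives $\|N_t-\bar N_t\|\le cT$. Bounded differences give $\|\bar N_t-\bar N_s\|\le c|t-s|$. Hence $\|N_t-N_s\|\le4cT$ whenever $|t-s|\le\lceil T\rceil$.

If $m\ge T$, divide the time interval into at most $2m/T$ blocks of length at most $\lceil T\rceil$. Martingale increments are orthogonal and $\bar N_0=\bar\Phi$, so
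$$E_y\|\Phi-\bar\Phi\|^2\le c^2T^2+\frac{2m}T(4cT)^2\le33c^2Tm .$$
If $m<T$, the claim follows from $\|\Phi-\bar\Phi\|\le cm$. ∎

### D. Lemma 8

Let $f_x^m(y)=\Pr_y(x\notin\{X_1,\ldots,X_m\})$, and let $g_x^m(y)$ be the same quantity for $P^*$. The mean return time to $x$ is $1/\pi_x$, so Markov's inequality gives
$$\pi_xf_x^m(x)\le\frac1{m+1},\qquad\pi_xg_x^m(x)\le\frac1{m+1}.\tag{10}$$

Put $d_x^m=f_x^m-f_x^{m+1}\ge0$. Conditioning on the first step gives
$$((I-P)f_x^m)(y)=d_x^m(y)-f_x^m(x)P_{yx}.$$
Applying $Z$, we obtain
$$f_x^m(y)-\pi f_x^m=(Zd_x^m)(y)-f_x^m(x)(D_{yx}-H\pi_x).$$
Define $u_x^m(y)=\sum_v|Z_{yv}|\,d_x^m(v)$. Since $\sum_md_x^m\le1$, we have
$$|f_x^m(x)-f_x^m(y)|\le u_x^m(x)+u_x^m(y)+f_x^m(x)(e_x+D_{yx}),\qquad\sum_{m\ge0}u_x^m(y)\le2H.\tag{11}$$
The same bounds hold for $g_x^m$, with $D^*$ and the corresponding functions $\tilde u_x^m$.

Fix a position $i$, and abbreviate $f=f_x^{n-i}$ and $g=g_x^{i-1}$. Conditioning on $X_i$,
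$$\Pr(X_i=x,F_x=1)=\pi_xf(x)g(x),\qquad\Pr(F_x=0)=\sum_{y\ne x}\pi_yf(y)g(y).$$
Therefore $E[G_0-M_0]=\frac1n\sum_{i=1}^nB_i$, where
$$B_i=\sum_{x,y}\pi_x\pi_y\big[f(x)g(x)-f(y)g(y)\big]+\sum_x\pi_x^2f(x)g(x).$$

Suppose that $n-i\ge i-1$. Then (10) gives $\pi_xf(x)\le2/n$. By (11),
$$\begin{aligned}|f(x)g(x)-f(y)g(y)|&\le f(x)|g(x)-g(y)|+|f(x)-f(y)|\\&\le U_i(x,y)+f(x)\big(2e_x+D_{yx}+D^*_{yx}\big),\end{aligned}$$
where $U_i(x,y)=u_x^{n-i}(x)+u_x^{n-i}(y)+\tilde u_x^{i-1}(x)+\tilde u_x^{i-1}(y)$. The rows of $D$ and $D^*$ sum to $H$, so
$$|B_i|\le\sum_{x,y}\pi_x\pi_yU_i(x,y)+\frac2n\Big(2\sum_xe_x+2H+1\Big).$$
If $n-i<i-1$, exchanging $f$ and $g$ gives the same bound. Finally, (11) gives $\sum_iU_i(x,y)\le8H$. Averaging over $i$ proves the lemma. ∎

## APPENDIX

### A. Proof of Lemma 9

We replace the resolvent by a function built from a Blaschke product. This device is standard in spectral bounds for matrices, and Szehr, Reeb and Wolf [13] applied it to Markov chains. Here we use it to reach a sum of traces, which can be compared across disjoint sets of states.

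Let $\mu_1,\ldots,\mu_r$ be the nonzero eigenvalues of $zN$, with multiplicity and padded with zeros. Let $\mu_0=0$. The list is closed under conjugation, and $|\mu_j|\le z$. The Cayley-Hamilton theorem, applied on the range of $N$, gives $\prod_{j=0}^r(zN-\mu_jI)=0$. Define
$$B(s)=\prod_{j=0}^r\frac{s-\mu_j}{1-\overline{\mu_j}\,s}=\sum_{k\ge0}b_ks^k,$$
where the bar now denotes complex conjugation. The coefficients $b_k$ are real and decay exponentially. Moreover, $B(1)=1$, $B(zN)=0$, and $|B|=1$ on the unit circle. The last property gives $\sum_ib_ib_{i+d}=0$ for every $d\ge1$.

Let
$$\psi(s)=\frac{1-B(s)}{1-s}=\sum_{k\ge0}\psi_ks^k,\qquad\psi_k=\sum_{i>k}b_i .$$
Then
$$\sum_k\psi_k^2=\sum_{i,j}b_ib_j\min\{i,j\}=\sum_{i,j}b_ib_j\,\frac{i+j-|i-j|}2=B'(1).$$
Logarithmic differentiation gives
$$B'(1)=\sum_{j=0}^r\frac{1+\mu_j}{1-\mu_j}=r+1+2\sum_{k\ge1}z^k\operatorname{tr}N^k .$$

Put $\alpha_k=z^k(N^k\mathbf 1)(y)\in[0,z^k]$. Since $B(zN)=0$, we have $\psi(zN)=(I-zN)^{-1}$, and hence $\sum_k\alpha_k=\sum_k\psi_k\alpha_k$. By Cauchy-Schwarz,
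$$\Big(\sum_k\alpha_k\Big)^2\le B'(1)\sum_k\alpha_k^2\le\frac{B'(1)}{1-z^2}.\qquad∎$$
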